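\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Rosenblatt-type distributions and their windows]{For generic anisotropy, a Rosenblatt-type distribution determines its observation window in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Normalized integrals of the square of a long-range dependent Gaussian field, over the dilates of a window $D\subset\R^d$, converge to a Rosenblatt-type distribution. This distribution depends on $D$ and on the angular profile of the covariance. We ask whether, for a given profile, it determines $D$. This is Kac's question for an anisotropic Riesz potential. For $d\ge3$ and a residual set of square integrable profiles, it determines every bounded measurable window of positive volume, up to translation and reflection in a point. The same holds among windows of finite perimeter for a residual set of continuous angular spectral densities, and among polyhedra and nonsingular algebraic domains for a residual set of smooth ones. For $d=2$, these results hold when one of the two windows compared is convex. The isotropic profile is not covered. The proofs recover three-point correlations of $D$ from the asymptotics of a Fredholm determinant.
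\end{abstract}

\maketitle

\noindent\textit{Keywords.} Baire category; Fredholm determinant; inverse spectral problem; non-central limit theorems; Rosenblatt-type distribution; triple correlation.

\medskip
\noindent\textit{AMS subject classifications.} 60G60; 60E10; 47B35; 58J53.

\section{Introduction}

We study how much of a set $D\subset\R^d$ can be read from the limit distribution, as $T\to\infty$, of
\begin{equation}\label{ST}
S_T=\frac{1}{T^{d-\alpha}\mathcal L(T)}\int_{TD}\big(Y^2(x)-\E Y^2(x)\big)\,dx .
\end{equation}
Here $d\ge2$ and $0<\alpha<d/2$ are fixed, and $\mathcal L$ is positive and slowly varying. The set $D$ is a \emph{window}, that is, a bounded measurable set of volume $|D|>0$. Windows are identified up to null sets, and the distance between two of them is $|D\triangle D'|$. We make the following assumption on $Y$.

\medskip
\noindent\textbf{Condition A1.} The field $Y$ is Gaussian, centered, stationary, measurable and mean-square continuous. Its covariance $B$ satisfies
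\[
\frac{T^\alpha B(Tx)}{\mathcal L(T)}\longrightarrow k_a(x):=\frac{a(x/|x|)}{|x|^\alpha}\qquad\text{in }L^2_{\rm loc}(\R^d).
\]

The \emph{profile} $a$ then belongs to
\[
\mathfrak A=\{a\in L^2(\Sp):\ a\text{ is real and even, and }k_a\text{ is positive definite}\},
\]
where $\Sp$ is the unit sphere. This is a closed cone in $L^2(\Sp)$, and each of its elements occurs. Let $\K_{a,D}$ be the operator on $L^2(D)$ with kernel $k_a(x-y)$. The limit of \eqref{ST} is the Rosenblatt-type variable
\[
S_{a,D}=\sum_{j\ge1}\lambda_j(\K_{a,D})(\varepsilon_j^2-1),
\]
where the $\lambda_j$ are the eigenvalues and the $\varepsilon_j$ are independent standard normal variables. Such limits go back to Rosenblatt \cite{Ros} and Taqqu \cite{Taq} for sequences, and to Dobrushin and Major \cite{DM} for anisotropic fields. Leonenko, Ruiz-Medina and Taqqu \cite{LRT} treated constant $a$ and general domains $D$. They identified the weights $\lambda_j$ with the eigenvalues of the Riesz potential on $D$, and deduced the main properties of the distribution.

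Their construction attaches a probability law on the line to each window. We ask whether different windows receive different laws. Call $D$ and $D'$ \emph{equivalent} if $D'=\pm D+x$ for some $x\in\R^d$. Equivalent windows always give the same law. Since the law carries exactly the same information as the nonzero spectrum of $\K_{a,D}$, the converse is the question of Kac \cite{Kac} for this operator.

For the Dirichlet Laplacian the answer is negative, even among polygons \cite{GWW}. Positive results for special classes of domains are surveyed in \cite{DH}. For the Riesz potential, the eigenvalue asymptotics of Widom \cite{Wid}, used in \cite{LRT}, show that the law determines $|D|$. Balls of given volume maximize the Schatten norms of integer order \cite{RRS}, and hence the cumulants. Beyond what follows from such extremal properties, we know of no uniqueness theorem for these operators.

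We prove that the answer is positive for a typical profile, under the following restriction.

\medskip
\noindent\textbf{Condition A2.} Either $d\ge3$, or $d=2$ and $D$ is convex.
\medskip

Under \textbf{Condition A2}, equality in law of $S_{a,D}$ and $S_{a,D'}$ forces $D$ and $D'$ to be equivalent in each of three settings. A set is called residual if it contains a dense $G_\delta$.
\begin{itemize}
\item The profile lies in a residual subset of $\mathfrak A$, and the windows are arbitrary (Theorem \ref{thA}). One residual set serves all windows at once.
\item The angular spectral density lies in a residual set of positive continuous functions, and the windows have finite perimeter, or boundaries of box dimension less than $d$ (Theorem \ref{thB}).
\item The angular spectral density lies in a residual set of positive $C^\infty$ functions, and the windows are polyhedra or nonsingular algebraic domains (Theorem \ref{thC}).
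\end{itemize}
In each setting such profiles exist arbitrarily close to the isotropic one. Whether the isotropic law of \cite{LRT} determines $D$ up to isometry is not decided here.

The mechanism is as follows. An oscillation of the spectral density, at angular frequency $N$, acts on waves of frequency comparable to $N$ as a translation by a vector of order one. The leading term of the Fredholm determinant at that scale therefore counts closed walks of macroscopic size inside $D$, and in particular triangles. A typical profile contains enough such oscillations, at widely separated scales.

The determinant is computed by the moment method of Szeg\H{o}-type theorems, as in \cite{Kac54}. The use of category to produce different spectral behavior at different scales is in the spirit of \cite{Sim95}. The recovery of a set from its triangles adapts the classical uniqueness argument for triple correlations \cite{YI}. In the plane we use instead the covariogram theorem of Averkov and Bianchi \cite{AB}.

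Section \ref{s2} collects the facts needed on the Fredholm determinant. Its asymptotics for oscillating densities are obtained in Section \ref{s3}. Measurable windows are treated in Section \ref{s4}, and continuous and smooth densities in Section \ref{s5}. Three auxiliary proofs are deferred to Appendices A--C. The letter $C$ stands for constants that may change from line to line.

\section{The Fredholm determinant and related results}\label{s2}

Put $s=d-\alpha$, so that $d/2<s<d$. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the operator, trace and Hilbert--Schmidt norms. Clearly $\|\K_{a,D}\|_2\le C_D\|a\|_{L^2(\Sp)}$ for every $a\in L^2(\Sp)$.

An operator $W$ is \emph{accretive} if $\re\langle Wf,f\rangle\ge0$ for all $f$. For an accretive Hilbert--Schmidt operator set
\[
\Lambda(W)=\Tr\phi(W),\qquad \phi(z)=z-\log(1+z).
\]
Thus $e^{-\Lambda(W)}$ is the regularized Fredholm determinant $\det_2(I+W)$; see \cite[Chapter 9]{Sim}. The next statement is standard.

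\begin{proposition}\label{p1}
\begin{itemize}
\item[(i)] Under \textbf{Condition A1}, $S_T$ converges in law to $S_{a,D}$. Every $a\in\mathfrak A$ arises from some field $Y$.
\item[(ii)] For $t\ge0$,
\begin{equation}\label{lap}
2\log\E\exp(-tS_{a,D}/2)=\Lambda(t\K_{a,D}).
\end{equation}
The variables $S_{a,D}$ and $S_{a,D'}$ have the same law if and only if $\Tr\K_{a,D}^n=\Tr\K_{a,D'}^n$ for all $n\ge2$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By the Karhunen--Lo\`eve expansion, $S_T$ has the law of $\sum_j\lambda_{j,T}(\varepsilon_j^2-1)$, where the $\lambda_{j,T}$ are the eigenvalues of the kernel $T^\alpha B(T(x-y))/\mathcal L(T)$ on $D$. This kernel converges in $L^2(D\times D)$, so the eigenvalues converge in $\ell^2$. To realize a given $a$, take $\mathcal L=1$ and $B=k_a*\psi*\psi$, with $\psi$ an even probability density in $C_c^\infty$.

(ii) Formula \eqref{lap} is a product of chi-squared Laplace transforms. The law thus determines the entire function $\det_2(I+t\K_{a,D})$. So do the traces, through the Taylor series of its logarithm. The zeros of this function give the nonzero eigenvalues, and these determine both the law and the traces.
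\end{proof}

For $V>0$ we use the norm
\[
\|W\|_{(V)}=\inf\big\{V^{-1}\|W'\|_1+V^{-1/2}\|W''\|_2:\ W=W'+W''\big\}.
\]
It does not increase when $W$ is compressed to a subspace.

\begin{lemma}\label{lip}
If $W_0$ and $W_1$ are accretive Hilbert--Schmidt operators, then
\[
V^{-1}|\Lambda(W_1)-\Lambda(W_0)|\le\big(1+\|W_0\|_{(V)}+\|W_1\|_{(V)}\big)\|W_1-W_0\|_{(V)}.
\]
\end{lemma}

\begin{proof}
The derivative of $\Lambda$ at an accretive $W$, in the direction $H$, is $\Tr(RH)$ with $R=(I+W)^{-1}W$. Since $\|(I+W)f\|^2\ge\|f\|^2+\|Wf\|^2$, both $(I+W)^{-1}$ and $R$ are contractions. If $W=W'+W''$, then
\[
\|R\|_2^2=\Tr\big(R^*(I+W)^{-1}W\big)\le\|W'\|_1+\|R\|_2\|W''\|_2 .
\]
Hence $\|R\|_2\le\|W'\|_1^{1/2}+\|W''\|_2$, and so $V^{-1/2}\|R\|_2\le1+\|W\|_{(V)}$. Splitting $H$ in the same way gives
\[
V^{-1}|\Tr(RH)|\le(1+\|W\|_{(V)})\|H\|_{(V)}.
\]
Now integrate along the segment from $W_0$ to $W_1$.
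\end{proof}

For $m\in L^1(\R^d)+L^2(\R^d)$, let $W_D(m)=1_D\,m(-\ii\nabla)\,1_D$ be the compression of the Fourier multiplier $m$. It is accretive if $\re m\ge0$. We have
\begin{equation}\label{basic}
\|W_D(m)\|_1\le C|D|\,\|m\|_{L^1},\qquad \|w\,m(-\ii\nabla)\|_2\le C\|w\|_{L^2}\|m\|_{L^2}.
\end{equation}
The first bound holds because $W_D(m)$ is an integral of rank one operators. The second is Plancherel's theorem.

Functions on $\Sp$ are extended to $\R^d\setminus\{0\}$ by homogeneity of degree zero. For a bounded even function $b$ on $\Sp$, possibly complex, write
\[
W_D[b]=W_D(|\xi|^{-s}b).
\]
The multiplier lies in $L^1+L^2$. Its inverse Fourier transform therefore lies in $L^\infty+L^2$, and it is homogeneous of degree $-\alpha$. This has two consequences. First, $(D,b)\mapsto W_D[b]$ is continuous in Hilbert--Schmidt norm, with the uniform norm on $b$. Second, if $b\ge0$, then $W_D[b]=\K_{a,D}$ for a profile $a=a[b]\in\mathfrak A$. We call $b$ the \emph{angular spectral density} of this profile. Constant $b$ gives the isotropic case.

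The profiles $a[b]$ are dense in $\mathfrak A$. Indeed, averaging a profile against a smooth approximate identity on $SO(d)$ gives smooth profiles converging to it. For a smooth profile, the Fourier transform of $k_a$ is nonnegative, homogeneous of degree $-s>-d$, and smooth off the origin.

If $b$ vanishes outside a set $E\subset\Sp$ of surface measure $|E|$, then \eqref{basic} gives
\begin{equation}\label{split}
\begin{aligned}
\big\|W_D(|\xi|^{-s}b\,1_{|\xi|\le\rho})\big\|_1&\le C|D||E|\,\|b\|_\infty\,\rho^{\alpha},\\
\big\|W_D(|\xi|^{-s}b\,1_{|\xi|>\rho})\big\|_2^2&\le C|D||E|\,\|b\|_\infty^2\,\rho^{d-2s}.
\end{aligned}
\end{equation}
The choice $\rho^d=V/|E|$ yields
\begin{equation}\label{Vnorm}
\|W_D[b]\|_{(V)}\le C(1+|D|)\,\|b\|_\infty\,(|E|/V)^{s/d}.
\end{equation}

\section{Asymptotics of the determinant for oscillating densities}\label{s3}

This section shows that an oscillating density makes correlations of the window appear in the leading term of $\Lambda$. We first introduce these correlations.

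\begin{definition}
A \emph{stencil} is a set $U=\{\pm u,\pm v,\pm(u-v)\}$, where $u,v\in\R^d$ are linearly independent over $\mathbb Q$ and lie in a common hyperplane through the origin. Put $\mu_0(D,U)=|D|$ and, for $k\ge1$,
\[
\mu_k(D,U)=\sum_{\substack{u_1,\dots,u_k\in U\\ u_1+\dots+u_k=0}}\ \int\prod_{j=0}^{k-1}1_D(x+u_1+\dots+u_j)\,dx .
\]
The \emph{order} of a pair of windows $(D,D')$ is the least $k$ such that $\mu_k(D,U)\ne\mu_k(D',U)$ for some stencil $U$. It is infinite if there is no such $k$.
\end{definition}

The hyperplane requirement is void for $d\ge3$. For $d=2$ it says that $u$ and $v$ are parallel. Each $\mu_k$ is continuous in $D$, and $0\le\mu_k\le6^k|D|$. Also $\mu_1=0$. The triples in $U$ with zero sum are the permutations of $\pm(u,v-u,-v)$, so
\begin{equation}\label{mu3}
\mu_3(D,U)=6\,\Gamma_D(u,v),\qquad
\Gamma_D(u,v)=\sum_{\pm}|D\cap(D\pm u)\cap(D\pm v)|,
\end{equation}
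with the same sign in both places. The function $\Gamma_D$ is continuous.

\begin{proposition}\label{p2}
Assume \textbf{Condition A2}. If $\mu_3(D,U)=\mu_3(D',U)$ for every stencil $U$, then $D$ and $D'$ are equivalent. In particular, an inequivalent pair satisfying this condition has finite order.
\end{proposition}

The proof is given in Appendix A.

Fix a unit vector $e$, a stencil $U\subset e^\perp$, a number $t>0$, and a continuous even function $\chi:\Sp\to[0,1]$ vanishing near $e^\perp$. For $e\cdot\xi\ne0$ define
\[
y(\xi)=\frac{\xi}{e\cdot\xi}-e\in e^\perp,\qquad
\Psi_N(\xi)=\sum_{u\in U}\exp\big(\ii N\,u\cdot y(\xi)\big).
\]
The function $\Psi_N$ is real, even and homogeneous of degree zero, and $|\Psi_N|\le6$. For $u\in e^\perp$, the gradient of the phase $u\cdot y(\xi)$ is
\[
A_\xi u=\frac{u}{e\cdot\xi}-\frac{u\cdot\xi}{(e\cdot\xi)^2}\,e .
\]
The map $A_\xi$ is a linear bijection from $e^\perp$ onto $\xi^\perp$, so $A_\xi U$ is again a stencil. Note that $A_{\pm re}U=U/r$.

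We consider two choices of sets $E_N\subset\Sp$, each with a probability measure $\sigma$ on $\Sp$:
\begin{itemize}
\item[(a)] $E_N=\Sp$, and $\sigma$ is the uniform distribution;
\item[(b)] $E_N=\{\omega:|y(\omega)|\le N^{-1/2}\}$, and $\sigma=(\delta_e+\delta_{-e})/2$.
\end{itemize}
In both cases put $V_N=N^d|E_N|$ and $\nu(d\xi)=(2\pi)^{-d}r^{d-1}dr\,\sigma(d\omega)$, where $\xi=r\omega$.

\begin{theorem}\label{thL}
Let $b$ be a continuous even complex function on $\Sp$ with $\re b>0$, and let $\zeta\in\mathbb C$ satisfy $12|\zeta|\le\min\re b$. In both cases (a) and (b), for every window $D$,
\begin{equation}\label{limit}
\lim_{N\to\infty}\frac1{V_N}\Lambda\Big(tN^sW_D\big[1_{E_N}(b+\zeta\chi\Psi_N)\big]\Big)=I_D(b,\zeta):=\sum_{k\ge0}c_k(D,b)\,\zeta^k,
\end{equation}
where $c_0(D,b)=|D|\int\phi(t|\xi|^{-s}b)\,d\nu$, $c_1(D,b)=0$, and
\begin{equation}\label{ck}
c_k(D,b)=\frac{(-1)^k}{k}\int\Big(\frac{t\chi(\xi)}{|\xi|^s+tb(\xi)}\Big)^k\mu_k(D,A_\xi U)\,\nu(d\xi),\qquad k\ge2 .
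\end{equation}
The convergence is uniform on compact sets of triples $(D,b,\zeta)$.
\end{theorem}

Since $s<d<2s$, these integrals converge absolutely. Each $c_k$ is continuous in $(D,b)$, and
\begin{equation}\label{ckb}
|c_k(D,b)|\le C\,(6/\min\re b)^k,
\end{equation}
with $C$ independent of $k$ and locally bounded in $(D,b)$.

\begin{proof}
Put $\beta(\xi)=t|\xi|^{-s}b(\xi)$ and $\gamma(\xi)=t\zeta|\xi|^{-s}\chi(\xi)$, so that $12|\gamma|\le\re\beta$.

\emph{Step 1: frequency cutoff.} For $R>1$ let
\[
\Omega_N=\{r\omega:\ R^{-1}\le r\le R,\ \omega\in E_N\},
\]
and define $m_N$ by
\[
m_N(N\xi)=1_{\Omega_N}(\xi)\big(\beta(\xi)+\gamma(\xi)\Psi_N(\xi)\big).
\]
The operator in \eqref{limit} is accretive, and by \eqref{Vnorm} it is bounded in $\|\cdot\|_{(V_N)}$. By \eqref{split}, it differs from the accretive operator $W_D(m_N)$ by at most $C(R^{-\alpha}+R^{d/2-s})$ in that norm. In view of Lemma \ref{lip}, it suffices to prove, for fixed $R$ and $f=\phi$, that
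\begin{equation}\label{goal}
\frac{\Tr f(W_D(m_N))}{V_N}\longrightarrow\int_{R^{-1}\le|\xi|\le R}\ \sum_{k\ge0}\frac{f^{(k)}(\beta)}{k!}\,\gamma^k\mu_k(D,A_\xi U)\,\nu(d\xi).
\end{equation}
Indeed, $\phi^{(k)}(z)/k!=(-1)^kk^{-1}(1+z)^{-k}$ for $k\ge2$, so the right side tends to $I_D(b,\zeta)$ as $R\to\infty$.

\emph{Step 2: reduction to monomials.} Choose a compact subset of $\{\re z\ge0\}$ that contains $0$ and the closed discs of center $\beta(\xi)$ and radius $12|\gamma(\xi)|$, for $R^{-1}\le|\xi|\le R$. For large real $c$, this set lies in a disc $|z-c|\le\varrho$ with $\varrho<c+1$. Then $\|W_D(m_N)-cI\|\le\varrho$ on $L^2(D)$.

The function $\phi(z)/z^2$ is holomorphic for $|z-c|<c+1$, and $\|W_D(m_N)\|_2^2\le CV_N$ by \eqref{basic}. Replacing $\phi(z)/z^2$ by a Taylor polynomial at $c$ of high degree therefore changes the left side of \eqref{goal} arbitrarily little, uniformly in $N$. The same holds on the right side, because Cauchy's estimate bounds the $k$th term by $2^{-k}|D|\sup_{|z-c|\le\varrho}|f|$. We may thus assume that $f(z)=z^n$ with $n\ge2$.

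\emph{Step 3: monomials.} Let $w\in C_c^\infty$ with $0\le w\le1$. With $\eta_0=\eta_n=0$, the trace computed in Fourier variables is
\begin{equation}\label{four}
\frac{\Tr\big(w\,m_N(-\ii\nabla)\big)^n}{V_N}=\frac1{(2\pi)^{dn}}\int\prod_{j=1}^n\widehat w(\eta_{j-1}-\eta_j)\,J_N(\eta)\,d\eta_1\cdots d\eta_{n-1},
\end{equation}
where
\[
J_N(\eta)=\frac1{|E_N|}\int\prod_{j=1}^nm_N(N\xi+\eta_j)\,d\xi .
\]
The functions $J_N$ are uniformly bounded, and the product of the $\widehat w$ is integrable.

Fix $\eta$. A translation by $O(1/N)$ changes $\Omega_N$ by a set of measure $o(|E_N|)$. Moreover, uniformly near the support of $\gamma$ in the annulus,
\[
N\,u\cdot y(\xi+\eta_j/N)=N\,u\cdot y(\xi)+\eta_j\cdot A_\xi u+O(1/N).
\]
Write $\kappa_0=\beta$, and $\kappa_u=\gamma$ for $u\in U$. Up to $o(1)$, $J_N(\eta)$ is the sum, over $u_1,\dots,u_n\in U\cup\{0\}$, of
\[
\frac1{|E_N|}\int_{\Omega_N}\exp\big(\ii N(u_1+\dots+u_n)\cdot y(\xi)\big)\prod_{j=1}^n\kappa_{u_j}(\xi)\exp(\ii\eta_j\cdot A_\xi u_j)\,d\xi .
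\]
A term with $\sum_ju_j\ne0$ tends to zero. In case (a), this is the Riemann--Lebesgue lemma in the variable $y$. In case (b), first freeze the continuous amplitude at $y=0$, and then rescale $y$ by $N^{1/2}$. The frequency becomes $N^{1/2}\sum_ju_j$, and the same lemma applies. A term with $\sum_ju_j=0$ converges to the corresponding integral against $(2\pi)^d\nu$.

Dominated convergence and Fourier inversion now show that \eqref{four} tends to
\begin{equation}\label{walks}
\int_{R^{-1}\le|\xi|\le R}\ \sum_{u_1+\dots+u_n=0}\ \prod_{j=1}^n\kappa_{u_j}(\xi)\int\prod_{j=0}^{n-1}w\big(x+A_\xi(u_1+\dots+u_j)\big)\,dx\ \nu(d\xi).
\end{equation}
Replace $w$ by $1_D$, one factor at a time. Estimate the changed factor and one other by \eqref{basic}, and the remaining ones in operator norm. The left side of \eqref{four} then changes by at most
\begin{equation}\label{equi}
C\|w-1_D\|_{L^2}\big(\|w\|_{L^2}+|D|^{1/2}\big),
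\end{equation}
uniformly in $N$. The same bound holds for \eqref{walks}. The convergence therefore persists for $w=1_D$.

For an indicator, steps $u_j=0$ do not affect the integral in $x$. There are $\binom nk$ ways to place $k$ nonzero steps, so the integrand in \eqref{walks} equals
\[
\sum_k\binom nk\beta^{n-k}\gamma^k\mu_k(D,A_\xi U).
\]
This is \eqref{goal}.

\emph{Uniformity.} By Lemma \ref{lip} and \eqref{Vnorm}, the left side of \eqref{limit} is locally Lipschitz in $(b,\zeta)$, uniformly in $N$. The errors in Steps 1 and 2 depend on $D$ only through a bound on $|D|$, and \eqref{equi} also applies with $w=1_{D'}$. The left side is thus equicontinuous in $(D,b,\zeta)$, which gives the last assertion.
\end{proof}

To invert \eqref{ck} we need the following fact.

\begin{lemma}\label{inj}
Let $k\ge2$, and let $h$ be bounded and continuous on $(0,\infty)$. If
\[
\int_0^\infty(r^s+t)^{-k}h(r)\,r^{d-1}dr=0\qquad\text{for all }t>0,
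\]
then $h=0$.
\end{lemma}

\begin{proof}
The integral converges absolutely, since $ks>d$. Insert
\[
(k-1)!\,(r^s+t)^{-k}=\int_0^\infty\tau^{k-1}\exp(-\tau t-\tau r^s)\,d\tau
\]
and use the uniqueness of the Laplace transform twice.
\end{proof}

\section{Determination of measurable windows}\label{s4}

\begin{theorem}\label{thA}
There is a residual set $\mathfrak A_0\subset\mathfrak A$ with the following property. Let $a\in\mathfrak A_0$, let $D$ and $D'$ be any windows, and assume \textbf{Condition A2}. Then $S_{a,D}$ and $S_{a,D'}$ have the same law if and only if $D$ and $D'$ are equivalent.
\end{theorem}

The proof uses densities that are concentrated in a thin cone. Such a density can be small in $\mathfrak A$ and still dominate the determinant at one scale. This rests on the next estimate, proved in Appendix B.

\begin{lemma}\label{cone}
Let $E_N$ be as in case (b), and let $p_N$ be even functions with $0\le p_N\le2\cdot1_{E_N}$. Then $\|a[p_N]\|_{L^2(\Sp)}=o(|E_N|^{s/d})$.
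\end{lemma}

\begin{proof}[Proof of Theorem \ref{thA}]
Equivalent windows give unitarily equivalent operators, since $k_a$ is even. We prove the converse.

Fix $e$, a stencil $U\subset e^\perp$ and a real $\zeta$ with $|\zeta|\le1/12$. We use case (b), with $b=1$ and with $\chi=1$ near $\pm e$. Put
\[
p_N=1_{E_N}(1+\zeta\Psi_N),\qquad a_N=a[p_N].
\]
By Lemma \ref{cone}, there are numbers $M_N>0$ such that
\begin{equation}\label{MN}
M_N\|a_N\|_{L^2(\Sp)}\to0,\qquad M_N|E_N|^{s/d}\to\infty .
\end{equation}
Let $\mathcal B_n$ be the ball of center $0$ and radius $n$, and define
\[
\mathcal O_n=\bigcup_{N\ge n}\Big\{a\in\mathfrak A:\ \frac{N^s}{M_N}\big\|\K_{a-M_Na_N,\,\mathcal B_n}\big\|_{(V_N)}<\frac1n\Big\}.
\]
This set is open, because $\|\cdot\|_{(V)}\le V^{-1/2}\|\cdot\|_2$.

It is also dense. Let $b_0\ge0$ be bounded and even. By \eqref{Vnorm} and \eqref{MN},
\[
\frac{N^s}{M_N}\|W_{\mathcal B_n}[b_0]\|_{(V_N)}\le\frac{C_n\|b_0\|_\infty}{M_N|E_N|^{s/d}}\longrightarrow0 .
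\]
Hence $a[b_0]+M_Na_N\in\mathcal O_n$ for large $N$. These profiles converge to $a[b_0]$, and the profiles $a[b_0]$ are dense.

Let $a\in\bigcap_n\mathcal O_n$, and for each $n$ choose $N_n\ge n$ as in the definition of $\mathcal O_n$. This sequence does not depend on any window. Any given $D$ lies in $\mathcal B_n$ for large $n$, so along $N=N_n$,
\[
\big\|N^sM_N^{-1}\K_{a,D}-N^sW_D[p_N]\big\|_{(V_N)}\longrightarrow0 .
\]
The second operator is bounded in this norm, by \eqref{Vnorm}. Formula \eqref{lap}, Lemma \ref{lip} and Theorem \ref{thL} now give, for every window $D$ and every $t>0$,
\begin{equation}\label{read}
\lim_{n\to\infty}\frac2{V_{N_n}}\log\E\exp\Big(-\frac{tN_n^s}{2M_{N_n}}\,S_{a,D}\Big)=I_D(1,\zeta).
\end{equation}

Choose countably many pairs $(u,v)$ that generate stencils and are dense among all such pairs. For each, choose a unit vector $e$ orthogonal to $u$ and $v$. Let $\mathfrak A_0$ be the intersection of the sets $\mathcal O_n$ over all these choices, all rational $\zeta\in[-1/12,1/12]$, and all $n$. It is residual by Baire's theorem.

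Suppose that $a\in\mathfrak A_0$ and that the two laws agree. By \eqref{read}, the power series $I_D(1,\zeta)$ and $I_{D'}(1,\zeta)$ agree at rational $\zeta$, so they have the same coefficients. By \eqref{mu3} and \eqref{ck}, the equality of the coefficients of $\zeta^3$ reads
\[
\int_0^\infty\frac{\Gamma_D(u/r,v/r)-\Gamma_{D'}(u/r,v/r)}{(r^s+t)^3}\,r^{d-1}dr=0,\qquad t>0 .
\]
Lemma \ref{inj} gives $\Gamma_D(u,v)=\Gamma_{D'}(u,v)$ for each chosen pair. By continuity this holds for every stencil, and Proposition \ref{p2} applies.
\end{proof}

\begin{remark}
Some profiles have to be excluded. For $\alpha<1/2$, the kernel $|x_1|^{-\alpha}$ has its profile in $\mathfrak A$. The corresponding traces depend on $D$ only through the volumes of its sections orthogonal to the first axis. The isotropic profile is also excluded, for the simpler reason that it does not distinguish rotated windows.
\end{remark}

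\section{Continuous and smooth spectral densities}\label{s5}

The profiles in $\mathfrak A_0$ need not have a spectral density. We now show that regular densities suffice for more regular windows. Let $\mathfrak B^0$ be the set of strictly positive, even, continuous functions on $\Sp$, with the uniform topology. Let $\mathfrak B^\infty$ be the set of its smooth elements, with the $C^\infty$ topology. Both are separable and completely metrizable. Only case (a) of Theorem \ref{thL} is used in this section.

Let $\mathcal Z$ be the set of triples $(D,D',b)$, with $b$ continuous, even and complex, such that
\[
\Tr W_D[b]^n=\Tr W_{D'}[b]^n\qquad\text{for all }n\ge2 .
\]
This set is closed. For $b\in\mathfrak B^0$, membership in $\mathcal Z$ means that $S_{a[b],D}$ and $S_{a[b],D'}$ have the same law. If $(D,D',b)\in\mathcal Z$ and $\re b\ge0$, then
\begin{equation}\label{same}
\Lambda(\tau W_D[b])=\Lambda(\tau W_{D'}[b]),\qquad\tau\ge0,
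\end{equation}
because the two sides are analytic in $\tau$ and have the same Taylor series at $0$.

\begin{lemma}\label{nonzero}
Let $(D,D')$ have finite order $k$. Then $c_j(D,b)=c_j(D',b)$ for all $j<k$, all $b$ and all choices of $(e,U,t,\chi)$. For each $b_0\in\mathfrak B^0$, there is a choice for which $c_k(D,b_0)\ne c_k(D',b_0)$.
\end{lemma}

\begin{proof}
The first claim holds because $A_\xi U$ is a stencil. The second is clear for $k=0$, since $\phi>0$ on $(0,\infty)$.

Let $k\ge2$, and take $U\subset e^\perp$ with $\mu_k(D,U)\ne\mu_k(D',U)$. By Lemma \ref{inj}, there is $t>0$ such that
\[
\int_0^\infty\frac{\mu_k(D,A_{r\omega}U)-\mu_k(D',A_{r\omega}U)}{(r^s+tb_0(\omega))^k}\,r^{d-1}dr
\]
is nonzero at $\omega=e$. This integral is an even continuous function of $\omega\notin e^\perp$. It remains to take $\chi\not\equiv0$ supported close to $\pm e$.
\end{proof}

Let $\mathcal C$ be the class of windows for which there are $C,\theta>0$ with $|D\triangle(D+x)|\le C|x|^\theta$ for all $x$. It contains every window of finite perimeter, and every window whose boundary has upper box dimension less than $d$.

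\begin{theorem}\label{thB}
For every $b$ in a residual subset of $\mathfrak B^0$, the following holds. If $D,D'\in\mathcal C$, \textbf{Condition A2} is satisfied, and $S_{a[b],D}$ and $S_{a[b],D'}$ have the same law, then $D$ and $D'$ are equivalent.
\end{theorem}

\begin{proof}
The class $\mathcal C$ is the union over $n$ of the sets
\[
\{D\subset\mathcal B_n:\ |D|\ge1/n,\ |D\triangle(D+x)|\le n|x|^{1/n}\text{ for all }x\},
\]
which are compact by the Kolmogorov--Riesz theorem. The pairs of order $k$ form a relatively open subset of a closed subset of $\mathcal C\times\mathcal C$. They are therefore a countable union of compact sets.

Fix a compact set $\mathcal P$ of pairs of order $k<\infty$. By Proposition \ref{p2}, it suffices to show that
\[
\mathcal G(\mathcal P)=\{b\in\mathfrak B^0:\ (D,D',b)\notin\mathcal Z\text{ for all }(D,D')\in\mathcal P\}
\]
is open and dense. It is open because $\mathcal Z$ is closed and $\mathcal P$ is compact.

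Let $b_0\in\mathfrak B^0$. By Lemma \ref{nonzero}, continuity and compactness, we can write $\mathcal P$ as a finite union of compact sets $\mathcal P_i$, and find an open neighborhood $\mathcal N$ of $b_0$, with the following property. For each $i$, a single choice of $(e,U,t,\chi)$ gives $c_k(D,b)\ne c_k(D',b)$ on all of $\mathcal P_i\times\mathcal N$.

Fix $i$ and $b\in\mathcal N$. By Lemma \ref{nonzero} and \eqref{ckb}, uniformly on $\mathcal P_i$,
\begin{equation}\label{lead}
I_D(b,\zeta)-I_{D'}(b,\zeta)=\zeta^k\big(c_k(D,b)-c_k(D',b)+O(\zeta)\big).
\end{equation}
For each sufficiently small real $\zeta\ne0$, this is bounded away from zero on $\mathcal P_i$. Theorem \ref{thL} and \eqref{same} then show that $b+\zeta\chi\Psi_N\in\mathcal G(\mathcal P_i)$ for large $N$. This function is within $6|\zeta|$ of $b$. Each open set $\mathcal G(\mathcal P_i)$ is thus dense in $\mathcal N$, and so is their intersection $\mathcal G(\mathcal P)$.
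\end{proof}

The perturbation $\zeta\chi\Psi_N$ is not small in $C^\infty$, so smooth densities require another argument. We use complex values of $\zeta$ to show that the densities which fail for a given pair have infinite codimension.

\begin{lemma}\label{codim}
Let $(D_0,D_0')$ have finite order, let $b_0\in\mathfrak B^0$, and let $J\ge1$. There are real even polynomials $f_1,\dots,f_J$ on $\Sp$, and $r>0$, such that the set
\begin{equation}\label{fiber}
\Big\{z\in\mathbb C^J:\ \max_j|z_j|<r,\ \Big(D,D',\,b+\sum_jz_jf_j\Big)\in\mathcal Z\Big\}
\end{equation}
is finite for all $(D,D',b)$ in a neighborhood of $(D_0,D_0',b_0)$.
\end{lemma}

\begin{proof}
Choose $(e,U,t,\chi)$ by Lemma \ref{nonzero}. The expansion \eqref{lead} holds uniformly for complex $b$ near $b_0$. Hence there is $r>0$ so small that $12r\le\min\re b$ and
\begin{equation}\label{circle}
I_{D_0}(b,\zeta)\ne I_{D_0'}(b,\zeta)\qquad\text{whenever }|\zeta|=r,\ \|b-b_0\|_\infty\le6Jr .
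\end{equation}

We also note that
\begin{equation}\label{weak}
\|W_D[\chi\Psi_N]\|_2\longrightarrow0
\end{equation}
for every window $D$. Indeed, by \eqref{split}, the frequencies $|\xi|>\rho$ contribute little for large $\rho$, uniformly in $N$. The kernel of the remaining part is uniformly bounded, and it tends to zero pointwise by the Riemann--Lebesgue lemma.

We choose $f_j=\chi\Psi_{N_j}$ inductively, so that
\begin{equation}\label{bdry}
\Big(D_0,D_0',\,b_0+\sum_{i\le j}z_if_i\Big)\notin\mathcal Z\qquad\text{whenever }\max_{i\le j}|z_i|=r .
\end{equation}
Suppose that $f_1,\dots,f_{j-1}$ have been chosen. There are two kinds of points $z$ to consider.

First let $|z_j|=r$. The functions $b=b_0+\sum_{i<j}z_if_i$ with $|z_i|\le r$ form a compact set. By \eqref{circle}, Theorem \ref{thL} and \eqref{same}, property \eqref{bdry} holds at all these points once $N_j$ is large.

Next let $\max_{i<j}|z_i|=r$, a case that is absent for $j=1$. By induction and compactness, there are $n_0$ and $c>0$ such that, at each such point with $z_j=0$, the traces of some power $n\le n_0$ differ by at least $c$. By \eqref{weak}, they still differ for all $|z_j|\le r$ once $N_j$ is large. This completes the induction.

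Since $\mathcal Z$ is closed, \eqref{bdry} for $j=J$ survives small changes of the two windows, and uniformly small changes of $b_0$ and of the $f_j$. In particular, we may take the $f_j$ to be real even polynomials. The set \eqref{fiber} is then defined by polynomial equations in $z$, and it stays away from the boundary of the polydisc. It is thus a compact complex analytic subset of $\mathbb C^J$, and such a set is finite.
\end{proof}

\begin{definition}
An \emph{analytic family} is a family of windows $D_p=(\mathrm{id}+\Phi_p)(D)$, indexed by $p$ in an open subset of some $\R^l$. Here $D$ is a window, $p\mapsto\Phi_p$ is a real analytic map into the Banach space of bounded Lipschitz maps $\R^d\to\R^d$, and each $\Phi_p$ has Lipschitz constant less than $1$.
\end{definition}

\begin{lemma}\label{anal}
In an analytic family, $p\mapsto D_p$ is continuous. For $n\ge2$, the function $(p,b)\mapsto\Tr W_{D_p}[b]^n$ is real analytic when $b$ ranges over a finite-dimensional space of real even polynomials.
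\end{lemma}

The proof is given in Appendix C.

\begin{theorem}\label{thC}
Let $\mathcal F$ be a countable union of analytic families. For every $b$ in a residual subset of $\mathfrak B^\infty$, the following holds. If $D,D'\in\mathcal F$, \textbf{Condition A2} is satisfied, and $S_{a[b],D}$ and $S_{a[b],D'}$ have the same law, then $D$ and $D'$ are equivalent.
\end{theorem}

\begin{proof}
It suffices to consider two families $D_p$ and $D'_{p'}$, with $l$ parameters in total. Let $Q\subset\R^l$ be the open set of $q=(p,p')$ for which the pair $(D_p,D'_{p'})$ has finite order. Take $J>l$.

Given $(q_0,b_0)\in Q\times\mathfrak B^\infty$, Lemma \ref{codim} provides $f_1,\dots,f_J$, a radius $r$, and an open neighborhood $Q_0\times\mathcal N$ of $(q_0,b_0)$ on which the sets \eqref{fiber} are finite. Let $Q_1\subset Q_0$ be a compact neighborhood of $q_0$, and put
\[
\mathcal M=\{b\in\mathcal N:\ (D_p,D'_{p'},b)\in\mathcal Z\text{ for some }(p,p')\in Q_1\}.
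\]
This set is closed in $\mathcal N$. We show that it has empty interior.

Let $b\in\mathcal N$ be a polynomial; these are dense in $\mathcal N$. By Lemma \ref{anal}, the set
\[
X=\Big\{(q,z)\in Q_0\times(-r,r)^J:\ \Big(D_p,D'_{p'},\,b+\sum_jz_jf_j\Big)\in\mathcal Z\Big\}
\]
is the common zero set of a family of real analytic functions. Such a set is a countable union of analytic submanifolds. To see this, argue by induction on the dimension of a connected ambient manifold. Either all the functions vanish identically, or the zeros of one of them lie in countably many hypersurfaces, on each of which one of its derivatives vanishes with nonzero gradient.

The projection of $X$ to $Q_0$ has finite fibers. By the rank theorem, each of these submanifolds has dimension at most $l<J$. The projection of $X$ to $\R^J$ therefore has measure zero. So there are arbitrarily small real $z$ with $b+\sum_jz_jf_j\notin\mathcal M$. Since the $f_j$ are fixed, these functions tend to $b$ in $C^\infty$. Thus $\mathcal M$ is nowhere dense.

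Countably many of the sets $Q_1\times\mathcal N$ cover $Q\times\mathfrak B^\infty$. If $b$ lies outside the corresponding sets $\mathcal M$, then the two laws differ for every pair of finite order. Proposition \ref{p2} completes the proof.
\end{proof}

\subsubsection*{Examples}
The class $\mathcal F$ can be taken to contain all polyhedra, meaning finite unions of $d$-simplices, whether or not they are convex or connected. Triangulate a polyhedron, and extend the piecewise linear hat function of each vertex $v$ to a bounded Lipschitz function $h_v$ on $\R^d$. The maps $\Phi_p=\sum_vh_vp_v$, with small $p_v\in\R^d$, realize all nearby positions of the vertices. There are countably many finite simplicial complexes, and the realizations of each are covered by countably many such neighborhoods.

The same class can also contain all nonsingular algebraic domains. By these we mean the nonempty sets $\{x\in\mathcal B_n:P(x)<0\}$, where the polynomial $P$ is positive on $\partial\mathcal B_n$ and $\nabla P\ne0$ at its zeros in $\mathcal B_n$. When the coefficients of $P$ vary slightly, the new boundary is a normal graph over the old one. By the implicit function theorem, its height depends analytically on the coefficients in the $C^1$ norm. Extending this displacement to a tubular neighborhood, with a cutoff, gives $\Phi_p$. Countably many such families again suffice. Balls, ellipsoids and the rings considered in \cite{LRT} are of this kind.

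\begin{remark}
Convexity is used only in Proposition \ref{p2}, and only for $d=2$. The translations $A_\xi u$ are orthogonal to $\xi$, so in the plane the method sees only collinear triples of points. We do not know whether the three theorems hold for nonconvex planar windows.
\end{remark}

\section{Appendices}

\section*{Appendix A}
\subsection*{Proof of Proposition \ref{p2}}
By \eqref{mu3} and continuity, $\Gamma_D(u,v)=\Gamma_{D'}(u,v)$ whenever $u$ and $v$ lie in a common hyperplane. Let $g_D(u)=|D\cap(D+u)|$ be the covariogram. Since $\Gamma_D(u,0)=2g_D(u)$, we have $g_D=g_{D'}$.

Suppose that $d\ge3$, so that $\Gamma_D=\Gamma_{D'}$ everywhere. Let $F$ and $\widetilde F$ be the Fourier transforms of $1_D$ and $1_{D'}$. They are entire functions. Taking Fourier transforms of $g$ and $\Gamma$ gives $|F|=|\widetilde F|$ on $\R^d$, and
\[
\re\big[F(\xi)F(\eta)\overline{F(\xi+\eta)}\big]=\re\big[\widetilde F(\xi)\widetilde F(\eta)\overline{\widetilde F(\xi+\eta)}\big].
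\]
Near the origin write $F=|F|\exp(\ii\vartheta)$, with $\vartheta$ real analytic and $\vartheta(0)=0$. Put
\[
\Theta(\xi,\eta)=\vartheta(\xi)+\vartheta(\eta)-\vartheta(\xi+\eta),
\]
and define $\widetilde\vartheta$ and $\widetilde\Theta$ likewise. Then $\cos\Theta=\cos\widetilde\Theta$, so $(\Theta-\widetilde\Theta)(\Theta+\widetilde\Theta)=0$ near the origin. By analyticity, one of the two factors vanishes identically there.

Replacing $D'$ by $-D'$ changes the sign of $\widetilde\Theta$, so we may assume that $\Theta=\widetilde\Theta$. The function $\vartheta-\widetilde\vartheta$ is then locally additive, and hence equals $x\cdot\xi$ for some $x$. Thus $\widetilde F(\xi)=\exp(-\ii x\cdot\xi)F(\xi)$ near the origin, and therefore everywhere. This means that $D'=D+x$.

Suppose now that $d=2$ and $D$ is convex. Then $\Gamma_D(u,-u)=2g_D(2u)$ for all $u$, and the same identity follows for $D'$. It says that
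\[
1_{D'}(x+u)\,1_{D'}(x-u)=0\qquad\text{for almost every }x\notin D'.
\]
Integrate over $u$. It follows that the open set
\[
O=\{x:\ (1_{D'}*1_{D'})(2x)>0\}
\]
is contained in $D'$ up to a null set. It also contains every density point of $D'$. So $O=D'$ up to a null set, and the definition of $O$ becomes $O=(O+O)/2$. An open set with this property is convex.

By the theorem of Averkov and Bianchi \cite{AB}, two planar convex bodies with the same covariogram coincide up to translation and reflection in a point. Hence $D$ and $D'$ are equivalent. \qed

\section*{Appendix B}
\subsection*{Proof of Lemma \ref{cone}}
Put $\delta=N^{-1/2}$, so that $|E_N|$ is comparable to $\delta^{d-1}$. Let $m=|\xi|^{-s}p_N$ and $a=a[p_N]$. Choose a Schwartz function $\psi$ such that $|\psi|\ge1$ on the unit ball and $\widehat\psi$ is supported in the ball of radius $1/2$. By Plancherel's theorem,
\[
\|a\|_{L^2(\Sp)}^2\le C\|\psi k_a\|_{L^2}^2\le C\|\widehat\psi*m\|_{L^2}^2\le C\iint_{|\xi-\eta|\le1}m(\xi)m(\eta)\,d\xi\,d\eta .
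\]
Since $0<\alpha<d/2$, we can choose $\theta$ with
\[
\frac{d-1}{d}(d-2\alpha)<\theta<\min(d-1,\,d-2\alpha).
\]
At distance $r$ from the origin, the cone supporting $m$ has a cross-section of measure at most $C(\delta r)^{d-1}$. Therefore
\[
\int_{|\eta-\xi|\le1}m(\eta)\,d\eta\le C(1+|\xi|)^{-s}\min\big\{1,\,\delta^{d-1}(1+|\xi|)^{d-1}\big\}\le C\delta^\theta(1+|\xi|)^{\theta-s}.
\]
It follows that
\[
\|a\|_{L^2(\Sp)}^2\le C\delta^{d-1+\theta}\int_0^\infty r^{\alpha-1}(1+r)^{\theta-s}\,dr .
\]
The integral is finite, because $\theta<s-\alpha$. The lower bound on $\theta$ says exactly that $d-1+\theta>2(d-1)s/d$. Hence $\|a\|_{L^2(\Sp)}=o(|E_N|^{s/d})$. \qed

\section*{Appendix C}
\subsection*{Proof of Lemma \ref{anal}}
The maps $T_p=\mathrm{id}+\Phi_p$ are bi-Lipschitz homeomorphisms of $\R^d$, with constants that are locally uniform in $p$. They and their inverses depend continuously on $p$ in the uniform distance. Approximating $1_D$ in $L^1$ by continuous functions with compact support shows that $p\mapsto D_p$ is continuous.

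The trace is a polynomial in $b$. By multilinearity and a change of variables, it suffices to prove that
\begin{equation}\label{cyc}
\int_{D^n}\prod_{j=1}^nK_j(T_px_j-T_px_{j+1})\det\nabla T_p(x_j)\,dx_1\cdots dx_n,\qquad x_{n+1}=x_1,
\end{equation}
is analytic in $p$. Here each $K_j$ is the inverse Fourier transform of $|\xi|^{-s}$ times a spherical harmonic. Such a kernel is a constant multiple of $|x|^{-\alpha}$ times the same spherical harmonic \cite[Chapter III, \S3]{Stein}. It therefore extends holomorphically to a cone $|\operatorname{Im}x|<c|\re x|$, where it is bounded by $C|x|^{-\alpha}$.

Let $p$ be complex and close to a real point $p_0$. Then $T_p-T_{p_0}$ has a small Lipschitz constant. So $T_px-T_px'$ lies in this cone for all $x\ne x'$, and its length is comparable to $|x-x'|$. The integrand in \eqref{cyc} is thus holomorphic in $p$, and it is dominated by $C\prod_j|x_j-x_{j+1}|^{-\alpha}$. This function is integrable over $D^n$, since the kernel $|x-x'|^{-\alpha}$ is Hilbert--Schmidt on $D$. Hence \eqref{cyc} is holomorphic near $p_0$. \qed

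\begin{thebibliography}{99}

\bibitem{AB} G. Averkov and G. Bianchi, Confirmation of Matheron's conjecture on the covariogram of a planar convex body, \emph{J. Eur. Math. Soc.} 11 (2009), 1187--1202.

\bibitem{DH} K. Datchev and H. Hezari, Inverse problems in spectral geometry, arXiv:1108.5755.

\bibitem{DM} R.L. Dobrushin and P. Major, Non-central limit theorems for non-linear functionals of Gaussian fields, \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979), 27--52.

\bibitem{GWW} C. Gordon, D. Webb and S. Wolpert, Isospectral plane domains and surfaces via Riemannian orbifolds, \emph{Invent. Math.} 110 (1992), 1--22.

\bibitem{Kac54} M. Kac, Toeplitz matrices, translation kernels and a related problem in probability theory, \emph{Duke Math. J.} 21 (1954), 501--509.

\bibitem{Kac} M. Kac, Can one hear the shape of a drum?, \emph{Amer. Math. Monthly} 73 (1966), no. 4, part II, 1--23.

\bibitem{LRT} N.N. Leonenko, M.D. Ruiz-Medina and M.S. Taqqu, Rosenblatt distribution subordinated to Gaussian random fields with long-range dependence, \emph{Stoch. Anal. Appl.} 35 (2017), 144--177; arXiv:1501.02247.

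\bibitem{Ros} M. Rosenblatt, Independence and dependence, in \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Univ. California Press, 1961, 431--443.

\bibitem{RRS} G. Rozenblum, M. Ruzhansky and D. Suragan, Isoperimetric inequalities for Schatten norms of Riesz potentials, \emph{J. Funct. Anal.} 271 (2016), 224--239; arXiv:1506.06355.

\bibitem{Sim95} B. Simon, Operators with singular continuous spectrum: I. General operators, \emph{Ann. of Math.} 141 (1995), 131--145.

\bibitem{Sim} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., Amer. Math. Soc., 2005.

\bibitem{Stein} E.M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton Univ. Press, 1970.

\bibitem{Taq} M.S. Taqqu, Weak convergence to fractional Brownian motion and to the Rosenblatt process, \emph{Z. Wahrsch. Verw. Gebiete} 31 (1975), 287--302.

\bibitem{Wid} H. Widom, Asymptotic behavior of the eigenvalues of certain integral equations, \emph{Trans. Amer. Math. Soc.} 109 (1963), 278--295.

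\bibitem{YI} J.I. Yellott and G.J. Iverson, Uniqueness properties of higher-order autocorrelation functions, \emph{J. Opt. Soc. Amer. A} 9 (1992), 388--404.

\end{thebibliography}

\end{document}
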